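\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Recursive estimation of a truncated sphere]{Recursive estimation of a truncated sphere: global convergence and the optimal rate for the center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the center and the radius of a sphere of $\R^d$ from points scattered radially around an unknown part of it. Godichon-Baggioni and Portier obtained a quadratic risk $O(1/n)$ and a central limit theorem, assuming local convexity, twelve moments and a known neighborhood of the parameter. We give a one-pass algorithm which needs two moments, no convexity and no localization. Its asymptotic covariance is never larger than theirs, and it differs from theirs whenever the sphere is truncated. Unless the observed region is invariant along some direction, the risk for the center is $o(1/n)$. For convex truncations and $d\ge3$, a second algorithm has risk $O(n^{-1-2/d})$ orthogonally to the invariant directions, and we prove that this rate is minimax. In dimension three it is $n^{-5/3}$.
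\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Sphere fitting, Averaging, Identifiability, Random polytopes, Minimax rate.

\section{Introduction}

A depth sensor sees only one side of an object, so a sphere often has to be fitted to points which cover a part of it. Least squares methods for this task have a long history (see e.g.\ \cite{BC}). Following Brazey and Portier \cite{BP}, Godichon-Baggioni and Portier \cite{GP} studied independent copies of
\begin{equation}\label{model}
X=\mu+rWU,
\end{equation}
where $U$ is uniform on an unknown subset $\Omega$ of the unit sphere and $W>0$ is independent of $U$. They estimate $\theta=(\mu,r\E W)$ by an averaged projected Robbins-Monro algorithm for the criterion $\frac12\E(|X-z|-\rho)^2$. Their main results (Theorems 4.3 and 4.4 in \cite{GP}) are a quadratic risk $O(1/n)$ and asymptotic normality with covariance $\Gamma_\theta^{-1}\Sigma\Gamma_\theta^{-1}$, where $\Gamma_\theta$ is the Hessian and $\Sigma$ the covariance of the gradient. They require $\E W^{12}<\infty$, two conditions [A3] and [A4] limiting the noise and the truncation, and a known compact neighborhood of $\theta$ contained in the region given by [A3].

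Later work on stochastic optimization gave sharp risk bounds for averaging \cite{GaPa} and stochastic Newton algorithms \cite{BG,GLP,GPS}. These methods have the same limiting covariance. In \cite{GLP} they are tested on model \eqref{model}, and the authors point out that they cannot verify their assumptions there. Capitao-Miniconi and Gassiat \cite{CG} treat a different model, with additive noise.

In this paper we keep model \eqref{model} and change the estimating equation. We first prove that $\mu$ is the only point from which the distance and the direction of $X$ are independent. This leads to an algorithm which converges without prior information, with a covariance that improves on $\Gamma_\theta^{-1}\Sigma\Gamma_\theta^{-1}$. We then use the edge of $\Omega$. Seen from a wrong center, the near points and the far points stop at different places. For convex truncations, measuring this parallax gives the quadratic risk $n^{-1-2/d}$, and we prove a matching lower bound.

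Several ingredients come from elsewhere. Estimation through independence goes back to \cite{Man,BW}, and we measure dependence by a covariance operator as in \cite{Gre}. The regularized weighting of infinitely many moment conditions is that of \cite{CF}, and the averaging of one-step corrections appears in \cite{LL}. It is classical that jumps of a density allow rates faster than $\sqrt n$ \cite{IH}; here the surface carrying the jump is itself unknown. The closest results of that kind are those of Gayraud \cite{Gay} and Baldin and Rei{\ss} \cite{BR} on the volume of a convex body, which has the same minimax rate in dimension $d-1$. From that problem we borrow the idea of correcting an estimate with the points that fall outside a convex hull.

Section 2 states the assumptions and Section 3 describes the two algorithms. The convergence results are in Section 4, and Section 5 works them out on two examples. The proofs are collected in the appendices.

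\section{Framework and assumptions}

Let $d\ge2$, let $\sigma$ be the surface measure of the unit sphere $\Sp$ of $\R^d$, and let $\Omega\subset\Sp$ be measurable with $\sigma(\Omega)>0$. In model \eqref{model}, put
\[
R=rW,\qquad r^\star=\E R,\qquad w=\E U,\qquad\theta=(\mu,r^\star).
\]
Both $\Omega$ and the law of $R$ are unknown. Let $\cC=\{\rho u:\rho\ge0,\ u\in\Omega\}$. Let $L$ be the linear space of the $h\in\R^d$ such that $\partial_h\ind_\cC=0$ in the sense of distributions, that is, such that $\cC$ is invariant under translations along $h$, up to null sets. We denote by $P$ the orthogonal projector on $L$, and $Q=I_d-P$. For the whole sphere $L=\R^d$, for a half-sphere $L$ is the equatorial hyperplane, and for every other cap $L=\{0\}$.

We keep the two standing assumptions of \cite{GP} and add a third one.
\begin{itemize}
\item \textbf{Assumption [A1].} $\E R^{-2}<\infty$.
\item \textbf{Assumption [A2].} $\E R^{2}<\infty$.
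\item \textbf{Assumption [B].} $R$ is not constant. If $L\ne\{0\}$, then $R$ does not follow a Gamma law with shape parameter $d$.
\end{itemize}
They are in force throughout. In \cite{GP}, $W$ is continuous, and [A4] states that
\[
\Gamma_\theta=\begin{pmatrix}I_d-\beta(I_d-\E UU^T)&w\\ w^T&1\end{pmatrix},\qquad\beta=\E R\;\E R^{-1},
\]
is positive definite. These conditions imply [B] (Proposition \ref{compare}). The matrix $\Sigma$ is the covariance of $(R-r^\star)(U,1)$.

The second algorithm uses a further assumption, with a parameter $a\in(0,1)$.
\begin{itemize}
\item \textbf{Assumption [C$_a$].} The cone $\cC$ is closed, convex and different from $\R^d$. Moreover, $a\le2/d$ or $\cC$ is polyhedral.
\end{itemize}

Finally, for $\psi\in C^1[0,\infty)$ with bounded derivative, set
\[
\Lambda(\psi)=\E\psi'(R)+(d-1)\Cov(\psi(R),R^{-1}).
\]
Let $\iota\in[0,\infty]$ be the smallest constant such that $\Lambda(\psi)^2\le\iota\Var\psi(R)$ for all these $\psi$, with $\iota=\infty$ if there is no finite one. Define
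\[
V=(d/\iota)\,P,
\]
with $V=0$ if $L=\{0\}$ or $\iota=\infty$. We shall see that $\iota>0$ when $L\neq\{0\}$.

\begin{ex}\label{ex1}
$W$ is uniform on $[1-s,1+s]$, with $0<s<1$.
\end{ex}
\begin{ex}\label{ex2}
$d\ge3$ and $R$ has a density proportional to $\rho^{d-1}e^{-(\rho-r)^2/(2s^2)}$, with $s>0$.
\end{ex}
These are the two examples of \cite{GP}. They satisfy [A1], [A2] and [B] for every $\Omega$ and every admissible $s$.

\section{The algorithms}

\subsection{The estimating equation}
For $z\in\R^d$, write $R_z(x)=|x-z|$ and $U_z(x)=(x-z)/|x-z|$, with $U_z(z)=0$. The argument is omitted when it is $X$. The three propositions of this section are proved in Appendix \ref{appA}.

\begin{prop}\label{ident}
If $z\ne\mu$, then $R_z$ and $U_z$ are not independent.
\end{prop}

Consider the $\ell^2$-valued maps $\Psi(\rho)=(2^{-j}e^{-j\rho})_{j\ge1}$ and $\Phi(u)=(2^{-|\alpha|}u^\alpha)_{\alpha\in\mathbb N^d}$. In the Hilbert space $\mathcal H=\ell^2\otimes\ell^2$, define
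\begin{align*}
F(z)&=\E[\Psi(R_z)\otimes\Phi(U_z)]-\E\Psi(R_z)\otimes\E\Phi(U_z),\\
\xi&=(\Psi(R)-\E\Psi(R))\otimes(\Phi(U)-\E\Phi(U)),
\end{align*}
and let $S$ be the covariance operator of the bounded centered variable $\xi$.

\begin{prop}\label{local}
The map $F$ is continuous and vanishes only at $\mu$. There is an injective linear map $J:\R^d\to\mathcal H$ such that $F(\mu+h)=Jh+O(|h|^2)$. For $0<\lambda\le1$, the operator
\begin{equation}\label{Alambda}
A_\lambda=\big(J^*(S+\lambda)^{-1}J\big)^{-1}J^*(S+\lambda)^{-1}
\end{equation}
satisfies $A_\lambda J=I_d$ and $\|A_\lambda\|\le C/\lambda$, and $A_\lambda SA_\lambda^*\to V$ as $\lambda\to0$.
\end{prop}

\subsection{The averaged algorithm}
For $m=1,2,4,\dots$, the $m$-batch consists of $X_{m+1},\dots,X_{2m}$. It is cut into a fixed number of consecutive groups of equal size, up to rounding. We write $\wh F$ for the empirical version of $F$ on the current group. In the computations, the coordinates of $\Psi$ and $\Phi$ with $j>\log_2m$ or $|\alpha|>\log_2m$ are set to zero. Let $\ve=m^{-1/(4d)}$ and $\lambda=1/\log m$.

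\smallskip\noindent\emph{Step 1.} Using $\lceil\sqrt m\rceil$ observations of the first group, choose a minimizer $z_0$ of $\|\wh F(z)\|+\ve|z|$ over the grid $\{z\in\ve\mathbb Z^d:|z|\le\log m\}$.

\smallskip\noindent\emph{Step 2.} On a new group, compute the matrix $\wh J$ with columns $(\wh F(z_0+\ve e_l)-\wh F(z_0))/\ve$, where $(e_l)$ is the canonical basis. Compute the empirical version $\wh S$ of $\E\xi\xi^*$, with $(R_{z_0},U_{z_0})$ in place of $(R,U)$. Define $\wh A$ from $\wh J$ and $\wh S$ by \eqref{Alambda}.

\smallskip\noindent\emph{Step 3.} For $0\le k\le2d-2$, set $z_{k+1}=z_k-\wh A\wh F(z_k)$, each time on a new group. Put $z=z_{2d-1}$.

\smallskip\noindent\emph{Step 4.} On a new group, compute the empirical means $\wh\Psi,\wh\Phi,\wh w$ of $\Psi(R_z),\Phi(U_z),U_z$.

\smallskip
The batch returns the functions
\begin{align}
Y(x)&=z-\wh A\big[(\Psi(R_z(x))-\wh\Psi)\otimes(\Phi(U_z(x))-\wh\Phi)\big],\notag\\
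\Theta_m(x)&=\big(Y(x),\ R_z(x)+\wh w\cdot(z-Y(x))\big).\label{Theta}
\end{align}
We replace $\Theta_m(x)$ by $0$ if some step is undefined or if $|z|+|Y(x)|>m$, so that $|\Theta_m(x)|\le|x|+3m$. The estimator $\overline\theta_n=(\overline\mu_n,\overline r_n)$ is given by $\overline\theta_1=\overline\theta_2=0$ and
\begin{equation}\label{avg}
\overline\theta_n=\overline\theta_{n-1}+\frac1n\big(\Theta_m(X_n)-\overline\theta_{n-1}\big),\qquad 2m<n\le4m.
\end{equation}
All the empirical quantities are functions of running sums, so the data are read once. For fixed $d$, and up to powers of $\log n$, the algorithm uses $O(n)$ operations and stores $O(n^{1/4})$ numbers.

\subsection{The boundary algorithm}
Suppose now that [C$_a$] holds. Let $\nu_j=\E[e^{-1/R}R^{-j}]$ and
\begin{gather*}
\chi(\rho)=e^{-1/\rho}\Big(\frac1\rho-\frac{\nu_1}{\nu_0}\Big),\qquad\kappa=\nu_2-\frac{\nu_1^2}{\nu_0},\\
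v(u)=u-\frac d{d-1}\,w,\qquad H=I_d-d\Var U.
\end{gather*}
Then $\E\chi(R)=0$ and $\E[\chi(R)/R]=\kappa$, which is positive because $R$ is not constant.

\begin{prop}\label{kerH}
Under \emph{[C$_a$]}, the matrix $H$ is positive semidefinite with kernel $L$.
\end{prop}

In Step 4, we also compute the empirical versions $\wh\chi,\wh\kappa,\wh v,\wh H$ from $(R_z,U_z)$. Let $\wh Q$ be the spectral projector of $\wh H$ for the eigenvalues larger than $1/\log m$. Let $\wh H^+$ be the inverse of $\wh H$ on the range of $\wh Q$, extended by zero on its orthogonal complement. Put $\rho_m=(\log m)^{-2}$ and
\[
a_0=0,\qquad a_k=\min\{a,(1+2a_{k-1})/3\},
\]
and let $\bar k$ be the first index with $a_{\bar k}=a$.

\smallskip\noindent\emph{Step 5.} Let $y_0=z$. For $k=1,\dots,\bar k$, write $y=y_{k-1}$ and $\tau=m^{-a_k}$. Let $K$ be the convex cone generated by the vectors $U_y(X_i)+\tau\wh w$, where $X_i$ runs over the points of a new group with $R_y(X_i)\ge\rho_m$. Set
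\[
Z_k(x)=y+\wh\kappa^{-1}\,\wh\chi(R_y(x))\,\wh H^+\wh v(U_y(x))\,\ind_{\{U_y(x)\notin K\}}.
\]
If $k<\bar k$, let $y_k$ be the empirical mean of $Z_k$ on a new group.

\smallskip
The boundary estimator $\widetilde\theta_n=(\widetilde\mu_n,\widetilde r_n)$ is defined as $\overline\theta_n$, with $Y$ replaced in \eqref{Theta} and in the safeguard by
\[
\widetilde Y=\wh QZ_{\bar k}+(I_d-\wh Q)Y.
\]
The shift $\tau\wh w$ keeps $K$ inside $\cC$. Discarding the directions in $K$ then leaves the mean correction unchanged to first order, while its variance falls to the order of $\tau$. This algorithm has to store the extreme rays of $K$, and a membership test is a linear program.

\section{Convergence properties}\label{results}

The proofs are in Appendix \ref{appB}. We set
\[
V_\star=\begin{pmatrix}V&0\\0&\Var R\end{pmatrix}.
\]
The first theorem holds for every measurable truncation.

\begin{thm}\label{general}
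Under \emph{[A1]}, \emph{[A2]} and \emph{[B]}, $\overline\theta_n\to\theta$ almost surely, and
\[
\sqrt n\,(\overline\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\mathcal N(0,V_\star),\qquad n\,\E\big[(\overline\theta_n-\theta)(\overline\theta_n-\theta)^T\big]\longrightarrow V_\star.
\]
In particular, $\E|\overline\theta_n-\theta|^2\le C/n$ and $\E|Q(\overline\mu_n-\mu)|^2=o(1/n)$.
\end{thm}

The asymptotic variance for the radius is that of the empirical mean of the $|X_i-\mu|$, which uses the true center. The next result compares Theorem \ref{general} with \cite{GP}.

\begin{prop}\label{compare}
Assume only \emph{[A1]}, \emph{[A2]}, that $R$ is not constant and that $\Gamma_\theta$ is invertible. Then \emph{[B]} holds, and $\Gamma_\theta^{-1}\Sigma\Gamma_\theta^{-1}-V_\star$ is positive semidefinite, with rank at least $d-\dim L$.
\end{prop}

For convex truncations, the gain is a power of $n$. To state a uniform version, fix the law of $R$, a vector $e\in\Sp$ and angles $0<\vt_1<\vt_2<\pi/2$. Let $\mathcal M$ be the set of pairs $(\mu,\Omega)$ such that $|\mu|\le1$, $\cC$ is closed and convex, and $\Omega$ lies between the caps with center $e$ and angular radii $\vt_1$ and $\vt_2$. On $\mathcal M$ we have $Q=I_d$.

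\begin{thm}\label{fast}
Under \emph{[A1]}, \emph{[A2]}, \emph{[B]} and \emph{[C$_a$]}, the conclusions of Theorem \ref{general} hold for $\widetilde\theta_n$, and there is a constant $C$ such that, for all $n\ge1$,
\[
\E|Q(\widetilde\mu_n-\mu)|^2\le\frac C{n^{1+a}}.
\]
If $d\ge3$ and $a=2/d$, then $\sup_{\mathcal M}\E|\widetilde\mu_n-\mu|^2\le Cn^{-1-2/d}$.
\end{thm}

This rate cannot be improved, even by an offline estimator which knows the law of $R$.

\begin{thm}\label{lower}
Suppose that $R$ satisfies \emph{[A1]} and has a density $\rho^{d-1}q(\rho)$, where $q\in C^1(0,\infty)$ and $\E[(q'/q)(R)^2]<\infty$, as in Example \ref{ex2}. There is $c>0$ such that, for $n$ large and every estimator $\wh\mu_n$ based on $X_1,\dots,X_n$,
\[
\sup_{\mathcal M}\E|\wh\mu_n-\mu|^2\ge c\,n^{-1-2/d}.
\]
\end{thm}

\section{Comparison on two examples}

We take $d=3$ and the two settings simulated in \cite{GP}. The comparisons are asymptotic; we report no simulations.

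\subsection{Case of the whole sphere}
In Example \ref{ex1}, $\E\psi'(R)$ is proportional to $\psi(r+rs)-\psi(r-rs)$, which $\Var\psi(R)$ does not control. Hence $\iota=\infty$, and the risk for the center is $o(1/n)$ even without truncation. In Example \ref{ex2}, integration by parts gives $\Lambda(\psi)=s^{-2}\Cov(\psi(R),R)$. The best $\psi$ is then linear and we recover the covariance of \cite{GP}, so the gain lies only in the hypotheses.

\subsection{Case of a half-sphere}
Here [A4] means $\beta<9/8$. By \eqref{V0} below, the asymptotic variances in \cite{GP} for the axial coordinate of the center and for the radius are
\[
\frac{12\Var R}{(9-8\beta)^2}\qquad\text{and}\qquad\Big(1+\frac3{(9-8\beta)^2}\Big)\Var R\ \ge\ 4\Var R.
\]
A half-space is polyhedral. For any $a<1$, the boundary algorithm therefore has risk $O(n^{-1-a})$ for the axial coordinate, and asymptotic variance $\Var R$ for the radius.

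\section{Conclusion}

Model \eqref{model} can be fitted recursively with no prior localization. For convex truncations and $d\ge3$, the minimax risk for the center is of order $n^{-1-2/d}$. When $d=2$, our upper and lower bounds differ by an arbitrarily small power of $n$. Theorem \ref{general} concerns a fixed $\Omega$, and we claim no uniformity over all measurable sets. The gains use the radial structure of the noise and the sharp edge of $\Omega$. Both belong to the model of \cite{GP}, but least squares depends less on them.

\appendix
\section{Identifiability and proofs of Propositions \ref{ident} to \ref{kerH}}\label{appA}

\begin{proof}[Proof of Proposition \ref{ident}]
After a translation and a dilation, $\mu=0$ and $|z|=1$. Suppose that $R_z$ and $U_z$ are independent. The point $\zeta=X\cdot z+i|X-(X\cdot z)z|$ lies almost surely in the open upper half-plane $\mathbb H$, on which we use the two polar systems
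\[
\zeta=\rho e^{i\vt}=1+\rho'e^{i\vt'}.
\]
The coordinates $\rho,\vt$ of the random point are independent, so are $\rho',\vt'$, and $\vt$ has a density. We have
\begin{equation}\label{partials}
\partial_\vt\rho'=\frac{\rho\sin\vt}{\rho'},\quad
\partial_\vt\vt'=\frac{\rho(\rho-\cos\vt)}{\rho'^2},\quad
\partial_\rho\rho'=\frac{\rho-\cos\vt}{\rho'},\quad
\partial_\rho\vt'=-\frac{\sin\vt}{\rho'^2}.
\end{equation}
Conditioning on $\rho$, the first two formulas show that $\rho'$ and $\vt'$ have densities. They are independent, so $\zeta$ has a density $p$, and
\begin{equation}\label{web}
\sqrt p=f_1(\rho)g_1(\vt)=f_2(\rho')g_2(\vt')\quad\text{a.e.},
\end{equation}
with four nonnegative, locally square integrable factors.

\textbf{Step 1: continuity.} We regularize by integration, as is usual for functional equations \cite{Jar}. Given $\rho_0>0$, choose a compact interval $I\subset(0,\pi)$ on which $\cos\vt\ne\rho_0$ and such that $\int_Ig_1>0$. For almost every $\rho$,
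\[
f_1(\rho)\int_Ig_1=\int_If_2(\rho'(\rho,\vt))\,g_2(\vt'(\rho,\vt))\,d\vt.
\]
For $\rho$ near $\rho_0$, the derivatives of $\vt\mapsto\rho'$ and $\vt\mapsto\vt'$ are bounded away from zero on $I$. Composition with these maps is thus uniformly bounded in $L^2$. Approximating $f_2$ and $g_2$ by continuous functions, we see that both factors of the integrand are continuous in $\rho$ with values in $L^2(I)$. Hence $f_1$ has a continuous version. The same holds for $g_1$, by integrating in $\rho$ and using the last two formulas of \eqref{partials}. The reflection $\zeta\mapsto1-\bar\zeta$ exchanges the two systems. So all four factors can be taken continuous, and \eqref{web} holds everywhere.

\textbf{Step 2: positivity.} A connected component of $\{p>0\}$ is a product of open intervals in each system. If it is not $\mathbb H$, its boundary in $\mathbb H$ contains an arc of a circle centered at $0$ or a segment of a ray issued from $0$. This boundary is also covered by two circles centered at $1$ and two rays issued from $1$. That is impossible, since a curve of the first family meets one of the second in finitely many points. Thus $p>0$ on $\mathbb H$, and taking logarithms gives continuous functions with
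\[
\alpha_1(\rho)+\beta_1(\vt)=\alpha_2(\rho')+\beta_2(\vt').
\]

\textbf{Step 3: solution.} Let $B(s)=\beta_2(\pi-\arcsin s)$. Fix $\vt\ne\pi/2$ and let $t=\sin\vt$. As $\rho\to0$, $\rho'\to1$ uniformly, so the intermediate value theorem gives angles $\vt_\rho\to\vt$ with $\sin\vt_\rho=t\rho'(\rho,\vt_\rho)$. Since $\rho\sin\vt=\rho'\sin\vt'$ identically, at the point $(\rho,\vt_\rho)$ we have $\sin\vt'=\rho t$ and $\vt'>\pi/2$. Therefore
\[
\ell(t):=\lim_{\rho\to0}\big(B(\rho t)-\alpha_1(\rho)\big)=\beta_1(\vt)-\alpha_2(1).
\]
For $s,t\in(0,1)$, it follows that $\ell(st)-\ell(t)=\lim_{x\to0}(B(sx)-B(x))$. This is a continuous function of $s$ alone which turns products into sums, so it equals $\gamma\log s$ for some $\gamma$. Hence $\beta_1-\gamma\log\sin$ is constant. By symmetry $\beta_2-\gamma'\log\sin$ is constant for some $\gamma'$, and the last limit forces $\gamma'=\gamma$. Using $\rho\sin\vt=\rho'\sin\vt'$ again,
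\[
\alpha_1(\rho)-\gamma\log\rho=\alpha_2(\rho')-\gamma\log\rho'+\text{constant}.
\]
As $(\rho,\rho')$ are local coordinates on $\mathbb H$, both sides are constant. Then $p$ is proportional to $(\operatorname{Im}\zeta)^{2\gamma}$, which is not integrable. This is a contradiction.
\end{proof}

For $\phi\in C^1(\Sp)$, let $D_h\phi(u)$ be the derivative of $\phi$ along the tangent vector $h-(h\cdot u)u$.

\begin{lem}\label{lemL}
\emph{(i)} If $h\in L$, then $\E D_h\phi(U)=(d-1)\E[\phi(U)\,h\cdot U]$ for all $\phi\in C^1(\Sp)$. In particular, $h\cdot w=0$ and $\E[UU^T]h=h/d$.

\emph{(ii)} If $|\E D_h\phi(U)|\le C\|\phi\|_{L^2(\sigma)}$ for all polynomials $\phi$, then $h\in L$.
\end{lem}

\begin{proof}
Let $|h|=1$ and write $u=h\cos t+\omega\sin t$, with $\omega$ a unit vector of $h^\perp$. Then $d\sigma=\sin^{d-2}t\,dt\,d\omega$ and $D_h=-\sin t\,\partial_t$. Since $\cC$ is a cone, $h\in L$ if and only if $\ind_\Omega$ is almost everywhere a function of $\omega$ alone. Integration by parts in $t$ gives the identity in (i), which we apply to $\phi=1$ and to the coordinates of $u$.

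The bound in (ii) extends to $C^1(\Sp)$ by density. It shows that the distribution $\partial_t(\ind_\Omega\sin^{d-1}t)$ is locally square integrable for $0<t<\pi$. For almost every $\omega$, the function $t\mapsto\ind_\Omega$ thus has a continuous version. This version takes its values in $\{0,1\}$, so it is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Since $X$ has no atom, $F$ is continuous by dominated convergence. It vanishes at $z$ if and only if all mixed moments of the bounded variables $e^{-R_z}$ and $U_z$ factorize. By Proposition \ref{ident}, this means $z=\mu$.

For $z=\mu+h$, we have
\begin{equation}\label{taylor}
\begin{aligned}
|R_z-R|&\le|h|,&\qquad|R_z-R+h\cdot U|&\le C|h|^2/R,\\
|U_z-U|&\le2|h|/R,&\qquad|U_z-U+(h-(h\cdot U)U)/R|&\le C|h|^2/R^2.
\end{aligned}
\end{equation}
The bounds on the right follow from Taylor's formula if $R\ge2|h|$, and from those on the left otherwise. The maps $\Psi$ and $\Phi$ are bounded together with their first two derivatives, on $[0,\infty)$ and on the unit ball. So [A1] gives the expansion of $F$. For $b\in\mathcal H$ and $g(\rho,u)=\langle b,(\Psi(\rho)-\E\Psi(R))\otimes(\Phi(u)-\E\Phi(U))\rangle$, we get
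\begin{equation}\label{Jform}
\langle b,Jh\rangle=-\E\big[(h\cdot U)\,\partial_\rho g(R,U)+R^{-1}D_hg(R,U)\big],\qquad\langle b,Sb\rangle=\E g(R,U)^2.
\end{equation}
Let $\cI(h)=\sup_b(2\langle b,Jh\rangle-\langle b,Sb\rangle)$. It is the best constant in $\langle b,Jh\rangle^2\le\cI(h)\langle b,Sb\rangle$. We claim that
\begin{equation}\label{info}
\cI(h)=\infty\ \text{ for }h\notin L,\qquad\cI(h)=\iota|h|^2/d\ \text{ for }h\in L\setminus\{0\}.
\end{equation}

Suppose that $\cI(h)<\infty$ and take $g=(e^{-\rho}-\E e^{-R})(\phi(u)-\E\phi(U))$, with $\phi$ a polynomial. By \eqref{Jform}, $|\Cov(e^{-R},R^{-1})\,\E D_h\phi(U)|\le C\|\phi\|_{L^2(\sigma)}$. The covariance is positive because $R$ is not constant. Thus $h\in L$ by Lemma \ref{lemL}.

Let now $h\in L\setminus\{0\}$. Given $b$, set $\psi(\rho)=\E[g(\rho,U)\,h\cdot U]$, so that $\E\psi(R)=0$. Lemma \ref{lemL} and the Cauchy-Schwarz inequality give $\langle b,Jh\rangle=-\Lambda(\psi)$ and $\Var\psi(R)\le\langle b,Sb\rangle|h|^2/d$. Hence $\cI(h)\le\iota|h|^2/d$. Conversely, the choice $g=(\psi(\rho)-\E\psi(R))\,h\cdot u$ gives
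\[
\Lambda(\psi)^2|h|^2/d\le\cI(h)\Var\psi(R)
\]
when $\psi$ is a polynomial in $e^{-\rho}$. By density of polynomials in $C^1[0,1]$, this extends to the $C^1$ functions which are eventually constant. Cutting off $\psi'$ and using dominated convergence, it extends to every $\psi$ with bounded derivative. This proves \eqref{info}.

If $\iota=0$, the law $f$ of $R$ satisfies $f'=(d-1)(\rho^{-1}-\E R^{-1})f$ on $(0,\infty)$ in the sense of distributions, so it is a Gamma law with shape $d$. Thus [B] gives $\cI(h)>0$ for $h\ne0$, and $J$ is injective.

Let $M_\lambda=J^*(S+\lambda)^{-1}J$. Since $M_\lambda\ge M_1>0$, we have $\|A_\lambda\|\le C/\lambda$. Moreover, $h^TM_\lambda h=\sup_b(2\langle b,Jh\rangle-\langle b,(S+\lambda)b\rangle)$ increases to $\cI(h)$ as $\lambda\downarrow0$. For $x\in\R^d$,
\[
x^TA_\lambda SA_\lambda^*x\le x^TM_\lambda^{-1}x=\max_h(2x\cdot h-h^TM_\lambda h)\longrightarrow\max_h(2x\cdot h-\cI(h))=x^TVx.
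\]
The convergence holds because the functions are continuous and decrease, while their maximizers stay in a compact set. Finally, $b=A_\lambda^*x$ in the definition of $\cI$ gives $x^TA_\lambda SA_\lambda^*x\ge2x\cdot h-\cI(h)$ for all $h$. So $A_\lambda SA_\lambda^*\ge V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kerH}]
Lemma \ref{lemL} gives $L\subset\ker H$. Let $G$ be a standard Gaussian vector conditioned to lie in $\cC$. Its direction has the law of $U$ and is independent of $|G|$, and $\E|G|^2=d$. Since $\cC$ is convex, the Brascamp-Lieb inequality \cite{BrL} states that the quadratic form $\mathcal Q(f)=\E|\nabla f(G)|^2-\Var f(G)$ is nonnegative on smooth Lipschitz functions. For $f(x)=h\cdot x$,
\[
h^THh=\mathcal Q(f)+(h\cdot w)^2\Var|G|\ge0.
\]
If $Hh=0$, then $h\cdot w=0$ and $f$ minimizes $\mathcal Q$. Hence $\E\partial_hg(G)=\E[(h\cdot G)g(G)]$ for all $g\in C_c^\infty(\R^d)$. This reads $\int_\cC\partial_h(ge^{-|x|^2/2})\,dx=0$, so $h\in L$.
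\end{proof}

\section{Proofs of Section \ref{results}}\label{appB}

We write $\zeta_m\prec s_m$, or $\zeta_m=O_\prec(s_m)$, if $\mathbb P(|\zeta_m|>m^\eta s_m)=O(m^{-D})$ for all $\eta,D>0$. An event is \emph{typical} if its complement has probability $O(m^{-D})$ for all $D$. The constants $c,C$ are deterministic, and $m$ is large. The symbol $\E_m$ denotes integration over a new observation $X$, the $m$-batch being fixed.

By the bounded differences inequality, the mean of $l\ge\sqrt m$ independent, uniformly bounded variables in a Hilbert space is within $O_\prec(l^{-1/2})$ of its expectation. We always apply this conditionally on the previous groups. Truncating $\Psi$ and $\Phi$ changes them by $O(1/m)$ uniformly, which is absorbed in all the errors below.

\begin{lem}\label{pilot}
We have $z-\mu\prec m^{-1/2}$, $\wh w-w\prec m^{-1/2}$ and $\sup_x|Y(x)|\prec1$. Moreover, with $B_m=A_{1/\log m}$ and $s=1/(4d)$,
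\begin{equation}\label{expansion}
Y(X)=\mu-B_m\xi+\varrho_m,\qquad\E_m\varrho_m\prec m^{-1/2-s},\qquad\E_m|\varrho_m|^2\prec m^{-s}.
\end{equation}
\end{lem}

\begin{proof}
In Step 1, a union bound gives $\wh F-F\prec m^{-1/4}$ uniformly on the grid, so this error is typically at most $\ve$. Comparison with the grid point nearest to $\mu$ yields $\|F(z_0)\|+\ve|z_0|\le C\ve$. Thus $|z_0|\le C$. On this ball, Proposition \ref{local} gives $\|F(y)\|\ge c|y-\mu|$. Hence $z_0-\mu\prec\ve$.

The expansion of $F$ gives $\wh J-J\prec\ve+m^{-1/2}/\ve\le2\ve$, and \eqref{taylor} gives $\wh S-S\prec\ve$. Since $\|(S+\lambda)^{-1}\|\le\log m$ and $M_\lambda\ge M_1$, it follows that $\wh A-B_m\prec\ve$, $\wh A\prec1$ and $\wh AJ-I_d\prec\ve$. In Step 3, the error $h_k=z_k-\mu$ satisfies
\[
h_{k+1}=(I_d-\wh AJ)h_k-\wh A\big(F(z_k)-Jh_k\big)-\wh A(\wh F-F)(z_k).
\]
By induction $h_k\prec\ve^{k+1}$ for $k\le2d-1$. So $h=z-\mu\prec m^{-1/2}$, and by \eqref{taylor} the means of Step 4 are within $O_\prec(m^{-1/2})$ of $\E\Psi(R)$, $\E\Phi(U)$ and $w$. Now
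\[
\E_mY=z-\wh A\big[F(z)+(\E_m\Psi(R_z)-\wh\Psi)\otimes(\E_m\Phi(U_z)-\wh\Phi)\big]=\mu+O_\prec(\ve m^{-1/2}).
\]
Finally, \eqref{taylor}, [A1] and $\wh A-B_m\prec\ve$ give $\E_m|\varrho_m|^2\prec\ve^2$.
\end{proof}

We shall use the following bound. If $(\varrho_i')$ is adapted to the filtration $(\mathcal F_i)$ of the observations, orthogonality of martingale increments gives
\begin{equation}\label{sum}
\Big\|\sum_{i\le n}\varrho_i'\Big\|_{L^2}\le\sum_{i\le n}\big\|\E[\varrho_i'|\mathcal F_{i-1}]\big\|_{L^2}+\Big(\sum_{i\le n}\E|\varrho_i'|^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{general}]
We use only the bounds of Lemma \ref{pilot}, for some $s\in(0,1)$ and some deterministic $B_m$ with $\|B_m\|\le C\log m$ and $B_mSB_m^*\to V$. Typically, the safeguard in \eqref{Theta} is inactive for every $x$. With $h=z-\mu$, the last coordinate of $\Theta_m(X)$ is then
\[
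R+w\cdot B_m\xi+(R_z-R+\wh w\cdot h)+(\wh w-w)\cdot B_m\xi-\wh w\cdot\varrho_m.
\]
By \eqref{taylor}, the third term is bounded by $2|h|$ and has conditional mean $(\wh w-w)\cdot h+O(|h|^2)\prec m^{-1}$. The fourth is conditionally centered and is $O_\prec(m^{-1/2})$. Outside the typical event, we use $\E_m|\Theta_m(X)|^2\le Cm^2$. For $2m<i\le4m$, we obtain
\[
\Theta_m(X_i)-\theta=\zeta_i+\varrho_i',\qquad\zeta_i=(-B_m\xi_i,\ R_i-r^\star+w\cdot B_m\xi_i),
\]
where $\|\E[\varrho_i'|\mathcal F_{i-1}]\|_{L^2}\le Ci^{-1/2-s/2}$ and $\E|\varrho_i'|^2\le Ci^{-s/2}$. Finitely many initial terms play no role.

\textbf{The remainder.} By \eqref{sum}, $\sum_{i\le n}\varrho_i'=o(\sqrt n)$ in $L^2$.

\textbf{The main term.} The $\zeta_i$ are independent and centered. We have $\E[(R-r^\star)\xi]=0$ by independence of $R$ and $U$, and $Vw=0$ by Lemma \ref{lemL}. Hence $\E\zeta_i\zeta_i^T\to V_\star$. Since $|\zeta_i|\le|R_i-r^\star|+C\log i$, Lindeberg's condition follows from [A2]. This gives the central limit theorem and the convergence of the second moments.

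Finally, $\sum(\zeta_i+\varrho_i')/i$ converges almost surely, as the sum of a martingale bounded in $L^2$ and of an absolutely convergent series. Kronecker's lemma gives $\overline\theta_n\to\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{compare}]
The Schur complement $M=I_d-\beta(I_d-\E UU^T)-ww^T$ is invertible. For $h\in L$, Lemma \ref{lemL} gives $Mh=\Lambda(\mathrm{id})h/d$, where $\Lambda(\mathrm{id})=d-(d-1)\beta$. A Gamma law with shape $d$ has $\beta=d/(d-1)$, so [B] holds.

Next, $\Gamma_\theta^{-1}(R-r^\star)(U,1)=(\zeta,\ R-r^\star-w\cdot\zeta)$, where $\zeta=(R-r^\star)M^{-1}(U-w)$. The vector $\zeta$ is uncorrelated with $R$ and has the positive definite covariance
\begin{equation}\label{V0}
V_0=\Var(R)\,M^{-1}\Var(U)M^{-1}.
\end{equation}
Let $B$ be the injective map $x\mapsto(x,-w\cdot x)$. As $Vw=0$, we get $\Gamma_\theta^{-1}\Sigma\Gamma_\theta^{-1}-V_\star=B(V_0-V)B^T$. On $L$, the matrix $V_0$ is multiplication by $d\Var(R)/\Lambda(\mathrm{id})^2\ge d/\iota$. It also preserves $L^\perp$, where it is positive definite and $V$ vanishes.
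\end{proof}

We turn to convex truncations and assume [C$_a$]. Let $\delta(x)$ be the minimum of $\mathbf n\cdot x$ over the unit vectors $\mathbf n$ of the dual cone of $\cC$. These vectors are orthogonal to $L$. So $\delta$ is superadditive and positively homogeneous, $|\delta(x)|\le|Qx|$, $\cC=\{\delta\ge0\}$, and $c_0:=\delta(w)>0$. Since $\delta(x+tw)\ge\delta(x)+c_0t$ for $t\ge0$, each line parallel to $w$ meets $\{|\delta|\le s\}$ in a set of length at most $2s/c_0$. Fubini's theorem in the unit ball and homogeneity give
\begin{equation}\label{layer}
\sigma\{|\delta|\le s\}\le Cs.
\end{equation}
For $|b|\le1/2$, the map $T_b(u)=(u+b)/|u+b|$ is a diffeomorphism of $\Sp$. Its Jacobian is
\begin{equation}\label{jac}
\frac{1+u\cdot b}{|u+b|^d}=1-(d-1)\,u\cdot b+O(|b|^2),
\end{equation}
and lies between two positive constants. We have $T_b^{-1}u=tu-b$ for some $t\ge1/2$. Consequently, for $u\in\Omega$,
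\begin{equation}\label{depth}
\delta(T_b^{-1}u)\ge\delta(u)/2-|Qb|,\qquad\delta(T_bu)\ge-2|Qb|.
\end{equation}
Note that $U_{\mu+h}=T_{-h/R}U$ when $R\ge2|h|$.

We need two known facts on the convex hull of $N$ independent uniform points in a convex body $D\subset\R^{d-1}$ of volume $|D|$. The expected missing volume is at most $C_d|D|(N+1)^{-2/d}$ for every $D$ (\cite{Gro,BaL}; see also \cite[Corollary 3]{Bru}). If $D$ is a simplex, it is at most $C_d|D|\log^{d-2}(N+2)/(N+1)$ \cite{BaL}. Both are elementary for $d=2$.

\begin{lem}\label{hull}
Consider stage $k$ of Step 5, conditionally on the previous groups. Suppose that $h=y-\mu$ satisfies $|h|\le\rho_m^2$ and $|Qh|\le\tau\rho_m^2$, and that $|\wh w-w|\le\rho_m$. Then $\delta\ge c_0\tau/4$ on $K\cap\Sp$. Moreover, $\Delta=\tau+\sigma(\Omega\setminus K)$ satisfies $\E\Delta\le C\tau$ and $\Delta\prec\tau$, uniformly in such $h$ and $\wh w$.
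\end{lem}

\begin{proof}
Each generator $g_i$ of $K$ satisfies $|g_i|\le2$ and $\delta(g_i)\ge-|Qh|/\rho_m+\tau(c_0-\rho_m)\ge c_0\tau/2$. A unit vector $\sum t_ig_i$ with $t_i\ge0$ has $\sum t_i\ge1/2$. This proves the first claim.

Fix $\rho_*>0$ with $\mathbb P(R\ge\rho_*)\ge1/2$. An observation with $R=\rho\ge\rho_*$ gives a generator with direction $T_{\tau\wh w}T_{-h/\rho}U$. If $\delta(u)\ge8\tau$, two applications of \eqref{depth} show that the preimage of $u$ under this map lies in $\Omega$. By \eqref{jac}, the law of the direction contributed by an observation therefore dominates $c\,\sigma$ on $\{\delta\ge8\tau\}$.

Take one of the $2^d$ facets of the $\ell^1$ unit sphere, and let $D$ be its intersection with $\{\delta\ge8\tau\}$. This set is convex. Radial projection between the facet and $\Sp$ distorts measures by bounded factors, and sends $D$ into $\{\delta\ge8\tau\}$. Thus, among $l$ observations, a binomial number $N$ with parameters $l$ and $c|D|$ can be taken to give independent uniform points of $D$. Their convex hull lies in $K$. If $a\le2/d$ and $|D|>0$, the first fact above, Jensen's inequality and $\E(N+1)^{-1}\le(cl|D|)^{-1}$ give
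\[
\E|D\setminus K|\le C|D|\,\E(N+1)^{-a}\le C|D|^{1-a}l^{-a}\le Cl^{-a}.
\]
If $\cC=\bigcap_j\{\mathbf n_j\cdot x\ge0\}$ is polyhedral, with unit $\mathbf n_j$, then $\delta(x)=\min_j\mathbf n_j\cdot x$ on $\cC$. So $D$ is a union of a bounded number of simplices. The second fact, applied to each of them, gives the same bound for any $a<1$.

The projections of the $2^d$ sets $D$ cover $\Sp\cap\{\delta\ge8\sqrt d\,\tau\}$. By \eqref{layer}, the cone built from $l$ observations thus misses a part of $\Omega$ of expected measure at most $C(\tau+l^{-a})$. As $m^{-a}\le\tau$, we get $\E\Delta\le C\tau$. Now split the group into $\lceil\log^2m\rceil$ parts. By Markov's inequality, each part alone gives $\Delta\le C\tau\log^2m$ with probability at least $1/2$. The parts are independent and adding points only enlarges $K$, so $\Delta\prec\tau$.
\end{proof}

\begin{lem}\label{stage}
At each stage $k\le\bar k$, the error $h=y_{k-1}-\mu$ satisfies
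\begin{equation}\label{induct}
h\prec m^{-1/2},\qquad Qh\prec m^{-(1+a_{k-1})/2}.
\end{equation}
Typically, the hypotheses of Lemma \ref{hull} hold, $\sup_x|Z_k(x)-y|\le C$ and $\E_m|Z_k-y|^2\le C\Delta$. Moreover,
\begin{equation}\label{meanZ}
\E_mZ_k=\mu+Ph+O_\prec(m^{-1}+\tau m^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
The functions $e^{-1/\rho}\rho^{-j}$ are bounded and Lipschitz. By Lemma \ref{pilot} and \eqref{taylor}, the estimates of $\nu_j$, $\kappa$, $w$ and $H$ have errors $O_\prec(m^{-1/2})$. By Proposition \ref{kerH} and the spectral gap of $H$ at zero, the same holds for $\wh Q-Q$ and $\wh H^+-H^+$, where $H^+H=Q$. In particular, $Z_k-y$ is typically bounded.

We argue by induction. For $k=1$, \eqref{induct} is Lemma \ref{pilot}. Assume \eqref{induct} at stage $k$. Since $a_k\le(1+2a_{k-1})/3<(1+a_{k-1})/2$, the hypotheses of Lemma \ref{hull} typically hold.

If $R<\rho_m$, then $R_y\le2\rho_m$, and $\wh\chi(R_y)$, $\chi(R)$ and $\chi(R)/R$ are $O(m^{-2})$. These values of $R$ can be neglected. Condition on $R=\rho\ge\rho_m$ and put $b=-h/\rho$. Then $|b|\le|h|/\rho_m\prec m^{-1/2}$ and $|Qb|\le\tau\rho_m$. Lemma \ref{hull}, \eqref{depth} and \eqref{layer} give
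\begin{equation}\label{inside}
K\cap\Sp\subset\Omega\cap T_b\Omega,\qquad\sigma(T_b\Omega\setminus K)\le C\Delta.
\end{equation}
The direction $U_y=T_bU$ has density $(1+O(|b|))/\sigma(\Omega)$ on $T_b\Omega$. It falls outside $K$ with probability at most $C\Delta$, which proves the bound on $\E_m|Z_k-y|^2$. Since $|R_y-\rho|\le|h|$ and $\Delta\prec\tau$, we also have, uniformly in $\rho\ge\rho_m$,
\[
\E_m\big[\wh\chi(R_y)\wh v(U_y)\ind_{\{U_y\notin K\}}\,\big|\,R=\rho\big]=\frac{\chi(\rho)}{\sigma(\Omega)}\int_{T_b\Omega\setminus K}v\,d\sigma+O_\prec(\tau m^{-1/2}).
\]
By the inclusion in \eqref{inside} and the change of variables \eqref{jac},
\begin{align*}
\int_{T_b\Omega\setminus K}v\,d\sigma-\int_{\Omega\setminus K}v\,d\sigma&=\int_{T_b\Omega}v\,d\sigma-\int_\Omega v\,d\sigma\\
&=\sigma(\Omega)\,\E\big[b-(b\cdot U)U-(d-1)(b\cdot U)v(U)\big]+O(|b|^2)\\
&=\sigma(\Omega)Hb+O(|b|^2).
\end{align*}
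We now integrate over $\rho$. The integral over $\Omega\setminus K$ does not depend on $\rho$, so it disappears because $\E\chi(R)=0$. What remains is
\[
\E_m\big[\wh\chi(R_y)\wh v(U_y)\ind_{\{U_y\notin K\}}\big]=-\kappa Hh+O_\prec(m^{-1}+\tau m^{-1/2}).
\]
As $\wh\kappa^{-1}\wh H^+\kappa H=Q+O_\prec(m^{-1/2})$, this proves \eqref{meanZ}.

If $k<\bar k$, Bernstein's inequality gives $y_k-\E_mZ_k\prec(\tau/m)^{1/2}+m^{-1}$. Together with \eqref{meanZ}, this is \eqref{induct} at stage $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fast}]
Let $Z=Z_{\bar k}$, so that $\tau=m^{-a}$. We have
\[
\widetilde Y-\mu=P(Y-\mu)+Q(Z-\mu)+(\wh Q-Q)(Z-Y).
\]
By Lemmas \ref{pilot} and \ref{stage}, $\sup_x|Z-Y|\prec1$ and $\E_m(Z-Y)\prec m^{-1/2}$. So the last term has conditional mean and conditional second moment $O_\prec(m^{-1})$. Thus $\widetilde Y$ satisfies \eqref{expansion} with $PB_m$ in place of $B_m$, for some $s>0$. Since $PVP=V$, the proof of Theorem \ref{general} applies to $\widetilde\theta_n$.

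For $2m<i\le4m$, let $\varrho_i'$ be $Q$ applied to the first $d$ coordinates of $\Theta_m(X_i)-\theta$. We use Lemma \ref{stage} and $\E\Delta\le C\tau$ on the typical event, and the safeguard outside it. For small $\eta>0$,
\begin{gather*}
\E|\varrho_i'|^2\le C(i^{-a}+i^{-1+\eta})\le Ci^{-a},\\
\|\E[\varrho_i'|\mathcal F_{i-1}]\|_{L^2}\le Ci^\eta(i^{-1}+i^{-1/2-a})\le Ci^{-(1+a)/2}.
\end{gather*}
Since $a<1$, \eqref{sum} gives $n\|Q(\widetilde\mu_n-\mu)\|_{L^2}\le Cn^{(1-a)/2}$, as required.

It remains to prove uniformity when $a=2/d$. For a fixed law of $R$, the constants above depend only on an upper bound for $|\mu|$ and on positive lower bounds for
\begin{itemize}
\item $\sigma(\Omega)$ and $\delta(w)$;
\item the least singular values of $J$ and $H$;
\item $\min\{\|F(\mu+h)\|:t\le|h|\le1/t\}$, for each $t\in(0,1)$.
\end{itemize}
By Blaschke's selection theorem, $\mathcal M$ is compact when the sets $\Omega$ are given the Hausdorff metric. On $\mathcal M$, the law of $U$ is continuous in total variation, and $\delta(w)$ is the distance from $w$ to $\partial\cC$. The listed quantities are therefore continuous. They are positive by Propositions \ref{local} and \ref{kerH}, hence bounded below on $\mathcal M$.
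\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We apply Le Cam's method to two translates of a mixture over $\Omega$.

\textbf{The prior.} Write $u=e\cos\vt+\omega\sin\vt$, with $\omega$ in the unit sphere of $e^\perp$, and let $y=\log\tan(\vt/2)$. Then $e\cdot u=-\tanh y$ and $d\sigma=(\cosh y)^{1-d}dy\,d\omega$. As functions of $x=\rho u$, these coordinates satisfy
\begin{equation}\label{merc}
\partial_ey=-1/\rho,\qquad\partial_e\omega=0.
\end{equation}
Let $y_*<0$ correspond to the angle $(\vt_1+\vt_2)/2$, and let $\epsilon=n^{-2/d}$. Take a maximal $\sqrt\epsilon$-separated set $\omega_1,\dots,\omega_N$, so that $N\le C\epsilon^{-(d-2)/2}$. For a small fixed $\gamma\in(0,1]$ and $t\in[0,\epsilon]^N$, put
\[
\ell_j(u)=y-y_*-\gamma|\omega-\omega_j|^2,\qquad\Omega_t=\{u:\ell_j(u)\le t_j\text{ for all }j\}.
\]
The central projection of $\{\ell_j\le t_j\}$ on the hyperplane $\{x\cdot e=1\}$ has radial function $-1/\sinh(y_*+t_j+\gamma|\omega-\omega_j|^2)$. For $\gamma$ and $\epsilon$ small, this function is $C^2$-close to a positive constant, so the set is convex. Hence the cone over $\Omega_t$ is convex. Also $\{y\le y_*\}\subset\Omega_t\subset\{y\le y_*+2\epsilon\}$, so $\Omega_t$ is allowed in $\mathcal M$ for large $n$, and
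\begin{equation}\label{near}
u\in\Omega_t,\quad\ell_j(u)\ge0\quad\Longrightarrow\quad|\omega-\omega_j|^2\le2\epsilon/\gamma.
\end{equation}
Increasing $t_j$ moves the boundary only over these $\omega$. Increasing all the $t_j$ equally translates $\Omega_t$ in the coordinate $y$. For almost every $t$, it follows that
\begin{equation}\label{vol}
0\le n\,\partial_j\log\sigma(\Omega_t)\le Cn\epsilon^{(d-2)/2}=\frac C\epsilon,\qquad\sum_j\partial_j\log\sigma(\Omega_t)=(d-1)\,\E[e\cdot U|t].
\end{equation}
Give $t$ the density $\varpi(t)=\prod_j(2/\epsilon)\sin^2(\pi t_j/\epsilon)$. The variables $\partial_j\log\varpi(t)$ are independent and centered, with variance $4\pi^2/\epsilon^2$.

\textbf{The score.} For $\mu=0$, the sample $x_i=R_iU_i$ has the mixture density
\[
p(x)=G(M)\prod_{i\le n}q(R_i),\qquad M_j=\max_i\ell_j(U_i),\qquad G(M)=\int_{t\ge M}f(t)\,dt,
\]
where $f=\varpi\,\sigma(\Omega_t)^{-n}$, extended by zero, is Lipschitz on $\R^N$. The function $G$ is $C^1$, with $\partial_jG(M)=\int_{t\ge M}\partial_jf$. Thus
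\[
g_j:=\frac{\partial_jG(M)}{G(M)}=\E[\partial_j\log f(t)\,|\,U_1,\dots,U_n].
\]
We have $g_j=0$ if $M_j\le0$, and $\E g_j^2\le C\epsilon^{-2}$ by \eqref{vol}. Let $i(j)$ be the almost surely unique index attaining $M_j$, and let $b=\E R^{-1}$. By \eqref{merc}, the derivative of $\log p$ when all the $x_i$ move along $e$ is
\[
\mathcal S=\sum_i\frac{q'}q(R_i)\,e\cdot U_i-\sum_j\frac{g_j}{R_{i(j)}}=\mathcal S_1-\mathcal S_2-b\,\mathcal S_3,
\]
where
\begin{gather*}
\mathcal S_1=\sum_i\Big(\frac{q'}q(R_i)+(d-1)b\Big)e\cdot U_i,\qquad
\mathcal S_2=\sum_i(R_i^{-1}-b)\sum_{j:\,i(j)=i}g_j,\\
\mathcal S_3=(d-1)\sum_ie\cdot U_i+\sum_jg_j.
\end{gather*}
The function $\rho^{d-1}q$ has an integrable derivative. Its limits at $0$ and $\infty$ vanish, since $\rho^{d-2}q$ and $\rho^{d-1}q$ are integrable. Hence $\E(q'/q)(R)=-(d-1)b$. The $R_i$ are independent of the $U_i$, so $\E\mathcal S_1^2\le Cn$.

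By \eqref{near} and separation, each inner sum in $\mathcal S_2$ has a bounded number of nonzero terms. Conditioning on the $U_i$ gives $\E\mathcal S_2^2\le C\sum_j\E g_j^2\le CN\epsilon^{-2}$.

By \eqref{vol}, $\mathcal S_3$ is the conditional expectation, given the $U_i$, of
\[
(d-1)\sum_i\big(e\cdot U_i-\E[e\cdot U|t]\big)+\sum_j\partial_j\log\varpi(t).
\]
So $\E\mathcal S_3^2\le C(n+N\epsilon^{-2})$. Altogether, $\E\mathcal S^2\le Cn^{1+2/d}$.

\textbf{Conclusion.} Let $p_s$ be the mixture density for $\mu=se$. For almost every $x$, the map $s\mapsto p_s(x)$ is locally Lipschitz, and its derivative vanishes almost everywhere on its zero set. Therefore $\|p_s-p\|_{L^1}\le s\,\E|\mathcal S|\le1$ for $s=cn^{-1/2-1/d}$ with $c$ small. For any estimator,
\[
2\sup_{\mathcal M}\E|\wh\mu_n-\mu|^2\ge\int|\wh\mu_n|^2p+\int|\wh\mu_n-se|^2p_s\ge\frac{s^2}2\int\min(p,p_s)\ge\frac{s^2}4.\qedhere
\]
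\end{proof}

\end{document}
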